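\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Spectral Selection\\ in Symmetric Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the global selection results of Kuehn and Yoon for self-attention on the unit sphere with $Q^\top K=V=V^\top$. If a positive eigenvalue of $V$ exceeds all others in modulus, one-sided configurations align with its eigenvector. If $V$ is negative definite, almost every pair of tokens becomes antipodal along the most negative eigendirection. The first result follows from positivity preservation for linear cooperative systems. For the second, the sign of a $2\times2$ determinant identifies the equilibria, and the same positivity principle gives convergence. The argument needs neither global monotonicity of the pairwise correlation nor an invariant manifold theorem. It also shows that every trajectory of two distinct tokens converges, and it allows the smallest eigenvalue to be multiple.
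\end{abstract}

\section{Introduction}

In a Transformer \cite{Vaswani}, each attention layer moves every token by a weighted average of value vectors. When depth is treated as continuous time and normalization as projection onto the unit sphere, the tokens form an interacting particle system \cite{GLPR2025}. We consider this system for query, key, and value matrices satisfying $Q^\top K=V=V^\top$. It then reads
\begin{equation}\label{eq:model}
\dot x_i=P_{x_i}^\perp\Bigl(\frac1{Z_i}\sum_{j=1}^n e^{\beta\ip{x_i}{Vx_j}}Vx_j\Bigr),
\quad Z_i:=\sum_{j=1}^n e^{\beta\ip{x_i}{Vx_j}},\quad i\in[n],
\end{equation}
where $x_i\in\Sp$, $d\ge2$, $\beta>0$, and $P_x^\perp y=y-\ip xy x$. Throughout, $e_1,\dots,e_d$ is an orthonormal eigenbasis of $V$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

One line of research concerns clustering. For $V=I$, Geshkovski, Letrouit, Polyanskiy, and Rigollet \cite{GLPR2025} prove that tokens in an open hemisphere collapse to a point. They treat generic initial data by combining a gradient structure with the instability of the unwanted equilibria, a strategy also familiar from consensus on spheres \cite{MTG}.

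Another line concerns the spectrum of $V$, whose influence on the limit was identified in \cite{GLPR2023}. For causal attention, alignment with the leading eigenvector and its possible failure are studied in \cite{AST,KPR,Yi}. For full attention with a simple positive leading eigenvalue, Altafini \cite{Altafini} classifies the equilibria and analyzes the local stability of consensus and bipartite states; see also the survey \cite{LA}.

The work closest to ours is that of Kuehn and Yoon \cite{KY}, whose main result is global mode selection for \eqref{eq:model} in two regimes. In the \textit{positive-dominant regime} $\lambda_1>\max_{k\ge2}|\lambda_k|$, tokens that all start with positive $e_1$-component converge to $e_1$ at an explicit rate \cite[Thm.~6.1]{KY}. In the \textit{negative-definite regime}, with $n=2$ and $\lambda_d$ simple, almost every trajectory converges to $\pm(e_d,-e_d)$ \cite[Thm.~6.4]{KY}. We know of no proofs of these statements other than the original ones.

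Most of the effort in \cite{KY} goes into the second regime. A long computation with hyperbolic functions shows that $\ip{x_1}{x_2}$ decreases. LaSalle's principle is then applied to the reduced flow on antipodal pairs. Finally, the unwanted limits are excluded using the full linearization and the stable manifold theorem for normally hyperbolic manifolds. This suggests the following question:
\begin{center}
Can both selection mechanisms be obtained from sign considerations?
\end{center}

We show that they can. First, the components of the tokens along an eigenvector solve a linear system, and the conclusions in the positive-dominant regime amount to the nonnegativity of certain combinations of these components. The underlying inequalities are those of \cite{KY}, but the equation for the ratios and the differentiation of maxima and minima are no longer needed. Second, for two particles the gradient structure lets us work at equilibria. There we obtain an identity between determinants whose two sides have incompatible signs unless the tokens are collinear. This observation is the main simplification, and it replaces the monotonicity lemma \cite[Lem.~6.3]{KY}, which we neither use nor reprove in full. Third, positivity forces convergence to a single equilibrium even when eigenvalues are repeated. One unstable direction and Fubini's theorem then take the place of normal hyperbolicity.

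Section~\ref{sec:prelim} contains the gradient structure and two standard lemmas, and Section~\ref{sec:modal} the modal equation. Section~\ref{sec:equil} determines the two-particle equilibria. Both selection theorems are proved in Section~\ref{sec:global}, and Section~\ref{sec:concl} concludes. To keep the paper self-contained, Appendix~\ref{app} proves the two standard lemmas.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and states the general facts on which the proofs rest.

\subsection{The particle system and its gradient-flow structure}\label{sec:grad}

Define the scores, attention weights, attention averages, and multipliers by
\[
H_{ij}:=\ip{x_i}{Vx_j},\quad A_{ij}:=\frac{e^{\beta H_{ij}}}{Z_i},\quad
m_i:=\sum_jA_{ij}x_j,\quad \phi_i:=\sum_jA_{ij}H_{ij}.
\]
The matrix $A$ has positive entries and satisfies $A\one=\one$, where $\one=(1,\dots,1)^\top$. System \eqref{eq:model} becomes
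\begin{equation}\label{eq:flow}
\dot x_i=Vm_i-\phi_ix_i .
\end{equation}

We use the energy $E:=\frac1{2\beta}\sum_{i,j}e^{\beta H_{ij}}$ of \cite{GLPR2025}. Its Euclidean gradient in $x_i$ is $Z_iVm_i$. Hence \eqref{eq:model} is the gradient ascent of $E$ on $(\Sp)^n$ for the metric $\sum_iZ_i\ip{\xi_i}{\eta_i}$, and $\dot E=\sum_iZ_i|\dot x_i|^2$. In particular, $E$ converges along each trajectory, so it is constant on the $\omega$-limit set. That set is nonempty and invariant, and therefore consists of equilibria.

\subsection{Positivity and avoidance of unstable equilibria}

Inequalities between vectors are componentwise. A square matrix is \textit{cooperative} if its off-diagonal entries are nonnegative. The first lemma is the linear case of the classical Kamke--M\"uller comparison principle; see \cite{Smith}.

\begin{lemma}[Preservation of positivity]\label{lem:pos}
Let $L(t)$ be a continuous family of cooperative matrices. If a $C^1$ function $w$ satisfies $\dot w\ge Lw$ and $w(t_0)\ge0$, then $w(t)\ge0$ for all $t\ge t_0$.
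\end{lemma}

An equilibrium of a gradient flow is \textit{linearly unstable} if its linearization has a positive eigenvalue. Such equilibria need not be isolated.

\begin{lemma}[Avoidance of unstable equilibria]\label{lem:null}
For a smooth gradient flow on a closed Riemannian manifold, the initial data whose trajectories converge to a linearly unstable equilibrium form a null set.
\end{lemma}

This fact is usually deduced from the center-stable manifold theorem \cite{Shub,PP}. Appendix~\ref{app} proves each of the two lemmas by a single application of Gr\"onwall's inequality.

\section{Modal formulation}\label{sec:modal}

Let $Vv=\lambda v$, and put $c:=(\ip{x_i}{v})_{i\in[n]}$ and $\Phi:=\operatorname{diag}(\phi_1,\dots,\phi_n)$. Pairing \eqref{eq:flow} with $v$ gives
\begin{equation}\label{eq:modal}
\dot c=(\lambda A-\Phi)c .
\end{equation}
For $v=e_k$ we write $c_k=(c_{i,k})_{i\in[n]}$. This is the modal equation of \cite[Sec.~3]{KY}. Along a fixed trajectory we regard it as a linear system with continuous coefficients.

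If $\lambda\ge0$, the system is cooperative. If $\lambda<0$ and $n=2$, it becomes cooperative after the usual change of sign for planar competitive systems \cite{Smith}. Indeed, $w:=(\ip{x_1}{v},-\ip{x_2}{v})^\top$ satisfies
\begin{equation}\label{eq:flip}
\dot w=\begin{pmatrix}\lambda A_{11}-\phi_1&|\lambda|A_{12}\\ |\lambda|A_{21}&\lambda A_{22}-\phi_2\end{pmatrix}w .
\end{equation}
Thus Lemma~\ref{lem:pos} is available in both regimes.

\section{Two-particle equilibria and local instability}\label{sec:equil}

In this section $n=2$ and $V$ is negative definite. At an antipodal pair $(x_1,x_2)=(u,-u)$, set $M:=\ip u{Vu}<0$. Then $m_1=-m_2=\tanh(\beta M)u$, and so, as in \cite[Prop.~4.3]{KY},
\begin{equation}\label{eq:bipolar}
\dot x_1=-\dot x_2=\tanh(\beta M)\,(Vu-Mu).
\end{equation}
Such a pair is an equilibrium exactly when $u$ is an eigenvector. We show that two distinct tokens have no other equilibria.

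\begin{proposition}[Repulsion, equilibria, and instability]\label{prop:two}
Let $n=2$, let $V$ be negative definite, and let $x_1\ne x_2$.
\begin{enumerate}
\item If $H_{12}\le0$, then $\frac d{dt}|x_1-x_2|^2>0$.
\item If $(x_1,x_2)$ is an equilibrium, then it equals $(u,-u)$ with $Vu=\lambda u$ for some eigenvalue $\lambda$.
\item If $\lambda>\lambda_d$, this equilibrium is linearly unstable.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z:=x_1-x_2$ and $\rho:=\ip{x_1}{x_2}$. Since $V$ is negative definite, we have $H_{ii}<0$ and, by the Cauchy--Schwarz inequality for $-V$, $\det H\ge0$. Moreover, $H_{11}+H_{22}-2H_{12}=\ip z{Vz}<0$, so
\[
\det A=\frac{e^{\beta(H_{11}+H_{22})}-e^{2\beta H_{12}}}{Z_1Z_2}<0 .
\]

(1) The rows of $A$ sum to one, so $m_1-m_2=(A_{11}-A_{21})z=(\det A)z$. Also $\ip z{x_1}=-\ip z{x_2}=|z|^2/2$. Hence \eqref{eq:flow} gives
\[
\frac d{dt}|z|^2=2(\det A)\ip z{Vz}-(\phi_1+\phi_2)|z|^2 .
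\]
The first term is positive, and $H_{12}\le0$ implies $\phi_1,\phi_2<0$.

(2) At an equilibrium, $Vm_i=\phi_ix_i$, and $H_{12}>0$ by (1). For $\{i,j\}=\{1,2\}$ we therefore have $A_{ij}>A_{ii}$, and
\[
\phi_i\ip{V^{-1}x_i}{x_j}=\ip{m_i}{x_j}=A_{ij}+\rho A_{ii}>0 .
\]
The factor $\ip{V^{-1}x_i}{x_j}$ is the same for both choices of $i$, so $\phi_1\phi_2>0$. On the other hand, $(AH)_{il}=\ip{Vm_i}{x_l}=\phi_i\ip{x_i}{x_l}$ for all $i,l$. Taking determinants yields
\begin{equation}\label{eq:det}
\phi_1\phi_2\,(1-\rho^2)=\det A\,\det H\le0 .
\end{equation}
Thus $\rho^2=1$. As the tokens are distinct, $x_2=-x_1$, and $x_1$ is an eigenvector by \eqref{eq:bipolar}.

(3) Here $e_d\perp u$. Along $u_\theta:=u\cos\theta+e_d\sin\theta$ we have $M=\lambda+O(\theta^2)$, so the right-hand side of \eqref{eq:bipolar} is $\mu\theta e_d+O(\theta^2)$, where
\[
\mu:=(\lambda_d-\lambda)\tanh(\beta\lambda)>0 .
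\]
Hence $(e_d,-e_d)$ is an eigenvector of the linearization with eigenvalue $\mu$. This is the unstable direction found in \cite{KY}.
\end{proof}

\section{Global mode selection}\label{sec:global}

We now prove the two selection theorems, beginning with alignment.

\subsection{Alignment in the positive-dominant regime}

The following statement is \cite[Thm.~6.1]{KY}, with the same hypotheses and rate.

\begin{theorem}[Selection of the dominant positive mode]\label{thm:pos}
Suppose that $\lambda_1>\max_{k\ge2}|\lambda_k|$, and consider a solution of \eqref{eq:model} with $c_{i,1}(0)\ge\delta>0$ for all $i\in[n]$.
\begin{enumerate}
\item We have $c_{i,1}(t)\ge\delta$ for all $i\in[n]$ and $t\ge0$.
\item For $k\ne1$, the quantity $R_k:=\max_i|c_{i,k}|/c_{i,1}$ satisfies
\[
R_k(t)\le R_k(0)\,e^{-\delta(\lambda_1-|\lambda_k|)t},\quad t\ge0 .
\]
\item Every $x_i(t)$ converges to $e_1$ as $t\to\infty$.
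\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $H_{ij}\le\|V\|=\lambda_1$, we have $\phi_i\le\lambda_1$. By \eqref{eq:modal}, the vector $w:=c_1-\delta\one$ satisfies
\[
\dot w=(\lambda_1A-\Phi)w+\delta(\lambda_1\one-\Phi\one)\ge(\lambda_1A-\Phi)w ,
\]
so $w\ge0$ by Lemma~\ref{lem:pos}.

(2) Write $\lambda_k=\tau|\lambda_k|$ with $\tau\in\{\pm1\}$, and set
\[
g:=\lambda_1-|\lambda_k|,\quad r(t):=R_k(0)e^{-\delta gt},\quad w_s:=rc_1+sc_k\quad(s=\pm1).
\]
Then $w_s(0)\ge0$, and \eqref{eq:modal} gives
\[
\dot w_s=|\lambda_k|Aw_{\tau s}-\Phi w_s+gr\,(Ac_1-\delta c_1).
\]
The last term is nonnegative, because $Ac_1\ge\delta\one\ge\delta c_1$ by (1). The other terms form a cooperative system for $(w_1,w_{-1})\in\mathbb R^{2n}$. Lemma~\ref{lem:pos} gives $w_{\pm1}\ge0$, that is, $|c_{i,k}|\le r\,c_{i,1}$ for all $i$.

(3) By (2), $c_{i,k}\to0$ for $k\ne1$. Since $|x_i|=1$ and $c_{i,1}>0$, we get $x_i\to e_1$.
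\end{proof}

Negating all tokens maps solutions to solutions. Hence data with $c_{i,1}(0)\le-\delta$ for all $i$ converge to $-e_1$, which is \cite[Cor.~6.2]{KY}.

\subsection{Two-particle polarization in the negative-definite regime}

The last sentence of the next theorem is \cite[Thm.~6.4]{KY}. The preceding assertions require no assumption on multiplicities.

\begin{theorem}[Selection of the most negative mode]\label{thm:neg}
Let $n=2$ and let $V$ be negative definite. Every solution of \eqref{eq:model} with $x_1(0)\ne x_2(0)$ converges to $(u,-u)$ for some unit eigenvector $u$ of $V$. For almost every initial datum in $\Sp\times\Sp$, this eigenvector satisfies $Vu=\lambda_du$. In particular, if $\lambda_d$ is simple, almost every solution converges to $(e_d,-e_d)$ or to $(-e_d,e_d)$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Limit points):}
By compactness, there is $\varepsilon>0$ such that $H_{12}<0$ whenever $|x_1-x_2|\le\varepsilon$. By Proposition~\ref{prop:two}(1), the distance $|x_1-x_2|$ never falls below $\min\{\varepsilon,|x_1(0)-x_2(0)|\}>0$. By Section~\ref{sec:grad} and Proposition~\ref{prop:two}(2), the $\omega$-limit set $\Omega$ therefore consists of pairs $(u,-u)$ with $Vu=\lambda u$. The energy of such a pair is $\frac2\beta\cosh(\beta\lambda)$. Since the energy is constant on $\Omega$ and $\lambda<0$, all points of $\Omega$ have the same $\lambda$.

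\medskip\noindent
\textbf{Step 2 (Convergence):}
Suppose that $\Omega$ contains distinct points $(u,-u)$ and $(u',-u')$. Then $v:=u-u'$ satisfies $Vv=\lambda v$ and $\ip uv>0>\ip{u'}v$. The vector $w$ in \eqref{eq:flip} is thus positive when the trajectory is near $(u,-u)$, and negative when it is near $(u',-u')$. Both happen at arbitrarily large times, contradicting Lemma~\ref{lem:pos}. Hence $\Omega$ is a single point, and the trajectory converges.

\medskip\noindent
\textbf{Step 3 (Generic selection):}
A limit with $\lambda>\lambda_d$ is linearly unstable by Proposition~\ref{prop:two}(3). By Lemma~\ref{lem:null}, the initial data with such a limit form a null set. The diagonal $\{x_1=x_2\}$ is also null, since $d\ge2$. For all remaining initial data, $\lambda=\lambda_d$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have recovered both global selection theorems of \cite{KY}. The two regimes share one mechanism: the modal equation is cooperative for positive eigenvalues, and for negative eigenvalues it becomes cooperative once one of two tokens is reflected. The proof of Theorem~\ref{thm:pos} uses only that $A(t)$ is continuous and row-stochastic, so it applies to arbitrary query and key matrices.

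The restriction to two particles in Theorem~\ref{thm:neg} is inherited from \cite{KY}, and our proof depends on it. The sign argument behind \eqref{eq:det} is specific to $2\times2$ matrices. Moreover, for $n\ge3$ and $\lambda<0$, no change of signs of the coordinates makes $\lambda A-\Phi$ cooperative. Larger systems in the negative-definite regime would therefore need a different argument.

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app}

\subsection{Proof of Lemma~\ref{lem:pos}}

\begin{proof}
Split $w=w^+-w^-$ into its componentwise positive and negative parts. These are nonnegative and have disjoint supports, so $\ip{w^-}{Lw^+}\ge0$. The function $|w^-|^2$ is $C^1$, and
\[
\frac12\frac d{dt}|w^-|^2=-\ip{w^-}{\dot w}\le\ip{w^-}{Lw^-}-\ip{w^-}{Lw^+}\le\|L\|\,|w^-|^2 .
\]
Since $w^-(t_0)=0$, Gr\"onwall's inequality gives $w^-(t)=0$ for $t\ge t_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}

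We combine the classical cone estimate of stable manifold theory with the countable covering used in \cite{PP}.

\begin{proof}
Let $F$ be the gradient field and $p$ a linearly unstable equilibrium. The linearization $J$ at $p$ represents the Hessian, so it is self-adjoint for the metric at $p$. Choose coordinates $(y',y'')$ centered at $p$ in which $J$ is diagonal, with entries at least $2\nu>0$ on the nonempty block $y'$ and at most $0$ on the block $y''$. Let $B_p$ be a closed coordinate ball about $p$ on which $\|DF-J\|\le\nu$. Let $N_p$ be the closed set of points whose forward orbits stay in $B_p$.

Since $B_p$ is convex, the difference $h=(h',h'')$ of two such orbits satisfies $|\dot h-Jh|\le\nu|h|$. Therefore $q:=|h'|^2-|h''|^2$ obeys
\[
\dot q\ge4\nu|h'|^2-2\nu|h|^2=2\nu q .
\]
As $q$ is bounded, this forces $q(0)\le0$. Two points of $N_p$ with the same $y''$ must then coincide, so $N_p$ is null by Fubini's theorem.

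By Lindel\"of's lemma, the interiors of countably many balls $B_p$ cover all linearly unstable equilibria. A trajectory converging to such an equilibrium lies in one of the corresponding sets $N_p$ at some integer time $\ell\ge0$. The time-$\ell$ maps are diffeomorphisms, so the initial data in question lie in a countable union of null sets.
\end{proof}

\end{document}
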